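\documentclass{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite, hyperref, url}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\KL}[2]{D(#1 \| #2)}
\newcommand{\bd}[2]{d(#1 \| #2)}
\newcommand{\tv}[2]{D_{TV}(#1, #2)}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ber}{\mathrm{Ber}}

\begin{document}
\title{The Optimal Reverse Pinsker Inequality\\ in Product Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We find the best dimension-free upper bound on relative entropy with respect to a product measure, given Ornstein's $\bar d$ distance and bounds on the one-site conditional likelihood ratios. The bound is explicit and differs from the optimal one-dimensional reverse Pinsker inequality. It contains the Fano and Lipschitz continuity bounds for entropy as limiting cases, and the method gives the best constants in an HWI inequality on the hypercube.
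\end{abstract}

\section{Introduction}

Reverse Pinsker inequalities bound $\KL{P}{Q}$ from above by the total variation distance when $m \leq dP/dQ \leq M$. Following \cite{Verdu2014, Sason2016}, Binette \cite{Binette2019} determined their optimal form. Pinsker's inequality itself owes many of its uses to the fact that it tensorizes. If $Q$ is a product of $n$ measures, it remains true with $\KL{P}{Q}/n$ in place of relative entropy and Ornstein's $\bar d$ distance in place of total variation \cite{Marton1986}. We ask what becomes of the optimal reverse inequality under the same substitution, when $m$ and $M$ bound the likelihood ratio of each coordinate given the others.

It fails, already for $n=3$, and our main theorem identifies the curve that replaces it. Binette's linear bound is the chord of this curve. The closest earlier results are the two continuity bounds for entropy in Section 4.1 of Polyanskiy and Wu \cite{PW2016}. The first comes from Fano's inequality and uses no constraint on $P$. The second is linear in $\bar d$ and uses that the logarithm of the density is Lipschitz. These turn out to be the case $m=0$ of the curve, for a uniform $Q$, and its tangent at the origin. Related transport bounds on the hypercube have been derived from displacement convexity \cite{GRST2014, Samson2022} and from couplings \cite{CF2023}. To our knowledge, the optimal bound was not known for any $m>0$, even on the hypercube.

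The upper bound rests on a strengthening of the subadditivity of entropy. It reduces any inequality between a difference of relative entropies and a Hamming transport cost to one coordinate, with no assumption on the dependence between coordinates. The lower bound uses noisy random codes.

Statements are collected in Section \ref{sec:results}. Section \ref{sec:examples} works out special cases and compares them with known bounds, and Section \ref{sec:proofs} contains the proofs.

\section{Main results}\label{sec:results}

Throughout, $Q = Q_1 \otimes \dots \otimes Q_n$ is a product probability measure with full support on a product of finite sets $\mathcal{X}_1 \times \dots \times \mathcal{X}_n$, and logarithms are natural. With $d_H$ the Hamming distance, put
\[
 W(P,R) = \min \E\, d_H(X,Y), \qquad \bar d(P,R) = W(P,R)/n,
\]
the minimum being over couplings of $X \sim P$ and $Y \sim R$. We have $\bar d \leq D_{TV}$, with equality when $n=1$. The relative entropy of $\Ber(s)$ with respect to $\Ber(t)$ is written $\bd{s}{t}$.

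Let $P_i^x$ be the conditional law under $P$ of the $i$th coordinate, given that the others agree with $x$. For $0 \leq m < 1 < M < \infty$, denote by $\mathcal{B}_n(m,M)$ the set of pairs $(P,Q)$, on any finite alphabets, such that
\begin{equation}\label{eq:local}
 m\, Q_i \leq P_i^x \leq M Q_i
\end{equation}
for all $i$ and $P$-almost all $x$. If $L = dP/dQ$ and $\E_i$ integrates the $i$th coordinate against $Q_i$, this reads
\begin{equation}\label{eq:linear}
 m\, \E_i L \leq L \leq M\, \E_i L .
\end{equation}
In particular, the condition is preserved by mixtures in $P$. Let $\mathcal{A}_n(\delta,m,M)$ consist of the pairs in $\mathcal{B}_n(m,M)$ with $\bar d(P,Q) \leq \delta$. Finally, set
\[
 q = \frac{1-m}{M-m}, \qquad p = Mq,
\]
so that $\Ber(p)$ has density $M$ or $m$ with respect to $\Ber(q)$.

In this notation, Theorem 1 of \cite{Binette2019} gives, for $0 \leq \delta \leq p-q$,
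\begin{equation}\label{eq:binette}
 \sup_{\mathcal{A}_1(\delta,m,M)} \KL{P}{Q} = \frac{\delta}{p-q}\, \bd{p}{q}.
\end{equation}
Its counterpart in arbitrary dimension is the concave nondecreasing function
\begin{equation}\label{eq:Phi}
 \Phi(\delta) = \bd{p}{q} - \bd{\max\{p-\delta, q\}}{q}.
\end{equation}

\begin{theorem}\label{thm:main}
 For every $\delta \geq 0$,
 \begin{equation}\label{eq:main}
  \sup_{n \geq 1}\ \sup_{(P,Q) \in \mathcal{A}_n(\delta,m,M)} \frac{\KL{P}{Q}}{n} = \Phi(\delta).
 \end{equation}
 Moreover, the inner supremum tends to $\Phi(\delta)$ as $n \to \infty$.
\end{theorem}

\begin{remark}
 The right-hand side of \eqref{eq:binette} is the chord of $\Phi$ on $[0,p-q]$, so it is strictly smaller inside this interval. A small example where it fails is given by $Q$ uniform on $\{0,1\}^3$ and $P$ uniform on $\{000,111\}$. Here $m=0$, $M=2$ and $\bar d(P,Q) = 1/4$, and $\KL{P}{Q}/3 = \frac23 \log 2$ exceeds the value $\frac12 \log 2$ of \eqref{eq:binette}.
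\end{remark}

The upper bound in Theorem \ref{thm:main} is the case $R=Q$ of a continuity estimate that is attained in every dimension.

\begin{theorem}\label{thm:continuity}
 If $(P,Q) \in \mathcal{B}_n(m,M)$ and $R$ is any probability measure on the same space, then
 \begin{equation}\label{eq:continuity}
  \KL{P}{Q} \leq \KL{R}{Q} + n\, \Phi\big(\bar d(P,R)\big).
 \end{equation}
 For $0 \leq \delta \leq p-q$, equality holds when $P$, $Q$ and $R$ are the $n$th powers of $\Ber(p)$, $\Ber(q)$ and $\Ber(p-\delta)$.
\end{theorem}

\begin{remark}
 Both theorems extend to standard Borel alphabets, with \eqref{eq:linear} as the hypothesis. Indeed, quantizing each coordinate preserves \eqref{eq:linear} and does not increase $\bar d(P,R)$ or $\KL{R}{Q}$, while $\KL{P}{Q}$ is the supremum of its quantized values.
\end{remark}

Behind these results is a tensorization property that does not involve $m$ and $M$. For $\lambda \geq 0$, define
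\[
 \Gamma_\lambda(P\|Q) = \sup_R \big\{ \KL{P}{Q} - \KL{R}{Q} - \lambda W(P,R) \big\}.
\]

\begin{theorem}\label{thm:tensor}
 For every probability measure $P$ and every $\lambda \geq 0$,
 \begin{equation}\label{eq:tensor}
  \Gamma_\lambda(P\|Q) \leq \sum_{i=1}^n \E_{x \sim P}\, \Gamma_\lambda(P_i^x \| Q_i),
 \end{equation}
 with equality if $P$ is a product measure.
\end{theorem}

\begin{remark}
 At $\lambda=0$, this is the subadditivity of entropy, or Han's inequality \cite[Ch.~4]{BLM2013}. The difference $D - \Gamma_\lambda$ is the Lipschitz-regularized relative entropy of Dupuis and Mao \cite{DM2022}. By duality, $\Gamma_\lambda(P\|Q)$ is the least value of $\KL{P}{S}$ over the probability measures $S$ for which $\log(dS/dQ)$ is $\lambda$-Lipschitz. In this form \eqref{eq:tensor} is an entropic relative of the reduction to axis-parallel lines used in $L_1$ Lipschitz testing \cite{BRY2014}.
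\end{remark}

Theorem \ref{thm:tensor} also solves the continuity problem for any other one-site constraint. Given a nonempty family $\mathcal{K}$ of one-dimensional pairs with bounded relative entropy, let $\varphi(\delta)$ be the supremum of $\KL{P'}{Q'} - \KL{R'}{Q'}$ over $(P',Q') \in \mathcal{K}$ and $\tv{P'}{R'} \leq \delta$. Let $\hat\varphi$ be its least concave majorant on $[0,\infty)$.

\begin{corollary}\label{cor:general}
 For $\delta>0$, the supremum of
 \[
  \tfrac1n \big( \KL{P}{Q} - \KL{R}{Q} \big)
 \]
 over all $n$, $P$, $Q$, $R$ such that $\bar d(P,R) \leq \delta$ and $(P_i^x,Q_i) \in \mathcal{K}$ for all $i$ and $P$-almost all $x$ is equal to $\hat\varphi(\delta)$.
\end{corollary}

\section{Examples}\label{sec:examples}

Below, $h$ denotes the binary entropy function and $H$ the Shannon entropy.

\subsection{Linear bounds}
For $m>0$ and $\delta \leq p-q$, formula \eqref{eq:Phi} can be rearranged as
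\[
 \Phi(\delta) = \delta \log\frac{M}{m} - \bd{p-\delta}{p}.
\]
Since $\log L$ is $\log(M/m)$-Lipschitz, the argument of \cite{PW2016} gives the first term alone. Theorem \ref{thm:main} supplies the exact correction. It also shows that $\log(M/m)$ is the best constant in a dimension-free linear bound.

For $m=0$ and $\delta \leq 1-1/M$, we get
\[
 \Phi(\delta) = h(\delta) + \delta \log(M-1).
\]
This is Fano's function with the real number $M$ in the role of the alphabet size. Its slope at zero is infinite. Hence Verd\'u's bound $\delta M \log M/(M-1)$ \cite{Verdu2014} does not tensorize even up to a constant depending on $M$.

\subsection{Continuity of entropy}
Let the alphabets have $k \geq 2$ letters, and suppose that all one-site conditional probabilities of $P$ are at least $\gamma$, where $0 \leq \gamma < 1/k$. This covers finite-energy random fields, as well as the outputs of memoryless channels with transition probabilities at least $\gamma$. Put $s=(k-1)\gamma$ and $F(t) = h(t) + t\log(k-1)$. With $Q$ uniform, \eqref{eq:local} holds for $m=k\gamma$ and $M=k(1-s)$, which gives $q=1/k$ and $p=1-s$. By Theorem \ref{thm:continuity}, every $R$ with $\bar d(P,R) \leq \delta \leq 1-1/k-s$ satisfies
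\begin{equation}\label{eq:entropy}
 H(R) - H(P) \leq n \big( F(s+\delta) - F(s) \big).
\end{equation}
Equality holds for the outputs of the $k$-ary symmetric channels with error probabilities $s$ and $s+\delta$ on a common fixed input.

In this setting, the two methods of \cite{PW2016} give $nF(\delta)$ and $n\delta F'(s)$. By strict concavity of $F$, both are strictly weaker than \eqref{eq:entropy} whenever $\gamma>0$ and $\delta>0$.

\subsection{HWI inequality on the hypercube}
Let $Q$ be uniform on $\{0,1\}^n$ and let $J(s) = (s-\frac12)\log\frac{s}{1-s}$. The modified Fisher information is
\begin{align*}
 I(P) &= \sum_i \E_{x\sim P}\, J\big(P_i^x(1)\big) \\
 &= \frac12 \sum_{\{x,y\}:\, d_H(x,y)=1} \big(P(x)-P(y)\big)\log\frac{P(x)}{P(y)},
\end{align*}
which is convex in $P$. An HWI inequality relating $D$, $W$ and $I$ was proved in \cite{CF2023}. We obtain the best constants in the linear inequalities of this type.

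Fix $\lambda>0$ and put $r = 1/(1+e^{-\lambda})$. For $s \geq 1/2$, the bound \eqref{eq:Gamma_bound} below with $n=1$ shows that $\Gamma_\lambda(\Ber(s)\|\Ber(1/2))$ vanishes if $s \leq r$ and is at most $\bd{s}{r}$ otherwise. By symmetry and Theorem \ref{thm:tensor},
\begin{equation}\label{eq:HWI}
 \KL{P}{Q} \leq \lambda W(P,Q) + \kappa(\lambda) I(P),
\end{equation}
where
\[
 \kappa(\lambda) = \sup_{r<s<1} \frac{\bd{s}{r}}{J(s)}.
\]
No smaller constant works in all dimensions. Indeed, for $r<s<1$, the measures of Lemma \ref{lem:code} with $k=2$ and $a=1/2$ satisfy $I(P) \leq nJ(s)$ by convexity, and
\[
 \KL{P}{Q} - \lambda W(P,Q) \geq n\big(\bd{s}{r} - (1+\lambda)\eta\big)
\]
with $\eta>0$ arbitrary.

\subsection{R\'enyi divergences}
For orders $\alpha>1$, the constraint on $\bar d$ has no effect to leading order. With $Z = qM^\alpha + (1-q)m^\alpha$ and $0<\delta\leq 1$,
\[
 \lim_{n \to \infty}\ \sup_{\mathcal{A}_n(\delta,m,M)} \frac{D_\alpha(P\|Q)}{n} = \frac{\log Z}{\alpha-1}.
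\]
To see this, let $L_j = \E_Q[L \mid x_1,\dots,x_j]$. Integrating \eqref{eq:linear} gives $mL_{j-1} \leq L_j \leq ML_{j-1}$. Bounding $t^\alpha$ by its chord on $[m,M]$, as in \cite{Binette2019}, yields $\E_Q L_j^\alpha \leq Z\, \E_Q L_{j-1}^\alpha$, and so $\E_Q L^\alpha \leq Z^n$. Conversely, $Q = \Ber(q)^{\otimes n}$ and $P = (1-\delta)Q + \delta\, \Ber(p)^{\otimes n}$ form an admissible pair with $\E_Q L^\alpha \geq \delta^\alpha Z^n$. We do not determine the optimal bound for $\alpha<1$.

\section{Proofs}\label{sec:proofs}

Lipschitz constants refer to $d_H$. We use the Kantorovich--Rubinstein formula \cite[Thm.~1.14]{Villani2003}, by which $\lambda W(P,R)$ is the maximum of $\E_P g - \E_R g$ over $\lambda$-Lipschitz functions $g$.

The first lemma writes $\Gamma_\lambda$ as an integral of transport costs. The duality it relies on is known \cite{DM2022}, and we include the short argument.

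\begin{lemma}\label{lem:dual}
 For each $\lambda>0$ there is a probability measure $R_\lambda = e^{g} Q$, with $g$ a $\lambda$-Lipschitz function, such that
 \begin{equation}\label{eq:potential}
  \E_P g - \E_{R_\lambda} g = \lambda W(P,R_\lambda).
 \end{equation}
 For every $\lambda \geq 0$, these measures satisfy
 \begin{equation}\label{eq:integral}
  \Gamma_\lambda(P\|Q) = \int_\lambda^\infty W(P,R_\mu)\, d\mu .
 \end{equation}
\end{lemma}
\begin{proof}
 The functional $\E_P g - \log \E_Q e^g$ is continuous and unchanged by adding constants to $g$. It therefore attains its maximum on the convex set of $\lambda$-Lipschitz functions. Normalize a maximizer $g$ by $\E_Q e^g = 1$ and put $R_\lambda = e^g Q$. Differentiating in the direction $g'-g$ gives
 \[
  \E_P g' - \E_{R_\lambda} g' \leq \E_P g - \E_{R_\lambda} g
 \]
 for every $\lambda$-Lipschitz $g'$, which proves \eqref{eq:potential}.

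 Let $V(\lambda) = \inf_R \{\KL{R}{Q} + \lambda W(P,R)\}$, so that $\Gamma_\lambda(P\|Q) = \KL{P}{Q} - V(\lambda)$. For any $R$, we have $\KL{R}{Q} \geq \E_R g$ and $\lambda W(P,R) \geq \E_P g - \E_R g$. Both are equalities at $R=R_\lambda$, which thus attains the infimum.

 As an infimum of affine functions with slopes in $[0,n]$, the function $V$ is concave and Lipschitz on $[0,\infty)$. The slope $W(P,R_\mu)$ is a supergradient at $\mu$, and so equals $V'(\mu)$ almost everywhere. Finally,
 \[
  \KL{R_\mu}{Q} + \mu W(P,R_\mu) = V(\mu) \leq \KL{P}{Q}.
 \]
 This forces $R_\mu \to P$, and then $V(\mu) \to \KL{P}{Q}$, as $\mu \to \infty$. Integrating $V'$ gives \eqref{eq:integral}.
\end{proof}

Next we build test functions that count the coordinates moved by an optimal coupling. Fix $\lambda>0$ and a $\lambda$-Lipschitz function $g$. Write $x^{i,a}$ for the point $x$ with its $i$th coordinate replaced by $a$. The function $a \mapsto g(x^{i,a})$ has oscillation at most $\lambda$. If its oscillation equals $\lambda$, we call the line through $x$ in direction $i$ \emph{tight}. In that case, let $T_x$ and $B_x$ be the disjoint subsets of $\mathcal{X}_i$ on which the function is maximal and minimal, and put
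\begin{equation}\label{eq:beta}
 \beta_x = \frac{e^\lambda Q_i(T_x)}{e^\lambda Q_i(T_x) + Q_i(B_x)} \in (0,1).
\end{equation}
These objects depend only on the line. Define
\[
 \psi_i(x) = \begin{cases}
  \beta_x - 1 & \text{if the line is tight and } x_i \in T_x,\\
  \beta_x & \text{if the line is tight and } x_i \in B_x,\\
  0 & \text{otherwise.}
 \end{cases}
\]

\begin{lemma}\label{lem:monotone}
 If $g(x) - g(y) = \lambda d_H(x,y)$, then for every $i$,
 \[
  \psi_i(y) - \psi_i(x) \geq \mathbf{1}\{x_i \neq y_i\}.
 \]
\end{lemma}
\begin{proof}
 Let $\ell$ be the number of indices $j \neq i$ with $x_j \neq y_j$, and set
 \[
  u(a) = g(x^{i,a}) - \lambda \ell, \qquad v(a) = g(y^{i,a}).
 \]
 Both functions have oscillation at most $\lambda$. The Lipschitz property gives $u \leq v$, and the hypothesis gives
 \begin{equation}\label{eq:uv}
  u(x_i) - v(y_i) = \lambda\, \mathbf{1}\{x_i \neq y_i\}.
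 \end{equation}

 Suppose that two letters $a,b$ satisfy $u(a) - v(b) = \lambda$, and put $c=v(b)$. Then, on all of $\mathcal{X}_i$,
 \[
  c = u(a) - \lambda \leq u \leq v \leq c+\lambda .
 \]
 Hence $u$ and $v$ both equal $c+\lambda$ at $a$, and both equal $c$ at $b$. It follows that both lines are tight, and that
 \begin{equation}\label{eq:nested}
  a \in T_x \subseteq T_y, \quad b \in B_y \subseteq B_x, \quad \beta_x \leq \beta_y .
 \end{equation}
 The last inequality holds because \eqref{eq:beta} uses the same measure $Q_i$ on both lines.

 If $x_i \neq y_i$, then \eqref{eq:uv} allows us to take $a=x_i$ and $b=y_i$. We obtain $\psi_i(y) - \psi_i(x) = \beta_y - \beta_x + 1 \geq 1$.

 Now let $x_i = y_i$, so that $u(x_i) = v(y_i)$. There are three cases.
 \begin{itemize}
  \item If $\psi_i(x)>0$, then $x_i \in B_x$. Take $a \in T_x$ and $b=y_i$. By \eqref{eq:nested}, $\psi_i(y) = \beta_y \geq \beta_x = \psi_i(x)$.
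  \item If $\psi_i(y)<0$, then $y_i \in T_y$. Take $a=x_i$ and $b \in B_y$. By \eqref{eq:nested}, $\psi_i(x) = \beta_x - 1 \leq \beta_y - 1 = \psi_i(y)$.
  \item Otherwise, $\psi_i(x) \leq 0 \leq \psi_i(y)$. \qedhere
 \end{itemize}
\end{proof}

This yields the key estimate: the distance from $P$ to $R_\lambda$ is at most the total cost of making each conditional log-density $\lambda$-Lipschitz separately.

\begin{lemma}\label{lem:key}
 Let $\lambda>0$. For each $i$ and $P$-almost every $x$, let $S_i^x$ be a probability measure on $\mathcal{X}_i$ that does not depend on $x_i$ and whose density with respect to $Q_i$ has maximum at most $e^\lambda$ times its minimum. Then
 \[
  W(P,R_\lambda) \leq \sum_{i=1}^n \E_{x\sim P}\, \tv{P_i^x}{S_i^x}.
 \]
\end{lemma}
\begin{proof}
 Construct $\psi_i$ from $g = \log(dR_\lambda/dQ)$, and let $(X,Y)$ be an optimal coupling of $P$ and $R_\lambda$. We have $g(X) - g(Y) \leq \lambda d_H(X,Y)$, and the two sides have the same expectation by \eqref{eq:potential}. They are therefore equal almost surely, and Lemma \ref{lem:monotone} gives
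 \begin{equation}\label{eq:count}
  W(P,R_\lambda) \leq \sum_i \big( \E_{R_\lambda} \psi_i - \E_P \psi_i \big).
 \end{equation}

 We evaluate the $i$th term by conditioning on the line in direction $i$. Lines that are not tight contribute nothing. On a tight line, the conditional masses of $T_x$ and $B_x$ under $R_\lambda$ are in the ratio $\beta_x : (1-\beta_x)$. Thus $\E_{R_\lambda}\psi_i = 0$.

 Consider now a tight line of positive $P$-probability. Let $w = \tv{P_i^x}{S_i^x}$ and let $c$ be the minimum of $dS_i^x/dQ_i$. Then
 \begin{align*}
  P_i^x(T_x) &\leq S_i^x(T_x) + w \leq c\, e^\lambda Q_i(T_x) + w,\\
  P_i^x(B_x) &\geq S_i^x(B_x) - w \geq c\, Q_i(B_x) - w .
 \end{align*}
 By \eqref{eq:beta}, we have $(1-\beta_x)e^\lambda Q_i(T_x) = \beta_x Q_i(B_x)$. The conditional mean of $-\psi_i$ under $P$ consequently satisfies
 \[
  (1-\beta_x) P_i^x(T_x) - \beta_x P_i^x(B_x) \leq w .
 \]
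 Averaging over lines and substituting in \eqref{eq:count} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:tensor}]
 For $\mu>0$, let $S^x_{i,\mu}$ be the measure that Lemma \ref{lem:dual} associates with $\mu$ and the one-dimensional pair $(P_i^x,Q_i)$. Lemma \ref{lem:key} applies to this choice and gives
 \[
  W(P,R_\mu) \leq \sum_i \E_{x\sim P}\, \tv{P_i^x}{S^x_{i,\mu}}.
 \]
 Integrating over $\mu>\lambda$ and using \eqref{eq:integral} on both sides proves \eqref{eq:tensor}. When $P$ is a product, the opposite inequality follows by restricting the supremum in $\Gamma_\lambda$ to product measures $R$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:continuity}]
 On $[m,M]$ we have $(t-1)_+ \leq (M-1)(t-m)/(M-m)$. Integrating this at $t = dP_i^x/dQ_i$ gives the bound
 \[
  \tv{P_i^x}{Q_i} \leq \frac{(M-1)(1-m)}{M-m} = p-q
 \]
 of \cite[Cor.~5]{Binette2019}. For $\mu \geq 0$, put
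 \[
  r_\mu = \min\Big\{ \frac{qe^\mu}{qe^\mu + 1-q},\ p \Big\}, \qquad \theta = \frac{r_\mu-q}{p-q},
 \]
 and take $S_i^x = (1-\theta)Q_i + \theta P_i^x$. By \eqref{eq:local}, its density lies between
 \[
  1-\theta(1-m) = \frac{1-r_\mu}{1-q} \quad\text{and}\quad 1+\theta(M-1) = \frac{r_\mu}{q},
 \]
 and the second number is at most $e^\mu$ times the first. Also, $\tv{P_i^x}{S_i^x} \leq (1-\theta)(p-q) = p-r_\mu$. Lemma \ref{lem:key} therefore shows that $W(P,R_\mu) \leq n(p-r_\mu)$ for $\mu>0$.

 The function $\mu \mapsto \bd{p}{r_\mu}$ has derivative $r_\mu - p$ and tends to zero at infinity. Hence \eqref{eq:integral} yields
 \begin{equation}\label{eq:Gamma_bound}
  \Gamma_\lambda(P\|Q) \leq n\, \bd{p}{r_\lambda}, \qquad \lambda \geq 0.
 \end{equation}
 With $\delta = \bar d(P,R)$, this means that
 \[
  \KL{P}{Q} - \KL{R}{Q} \leq n\big( \lambda\delta + \bd{p}{r_\lambda} \big).
 \]
 If $\delta=0$, then $P=R$ and \eqref{eq:continuity} is trivial. If $\delta \geq p-q$, take $\lambda=0$. Otherwise, let $r=p-\delta$ and $\lambda = \log\frac{r(1-q)}{q(1-r)}$. Then $r_\lambda = r$ and
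 \[
  \lambda(p-r) + \bd{p}{r} = \bd{p}{q} - \bd{r}{q} = \Phi(\delta).
 \]
 For the equality case, note that the $\bar d$ distance between the $n$th powers of $\Ber(p)$ and $\Ber(p-\delta)$ is $\delta$.
\end{proof}

It remains to show that nothing is lost asymptotically by taking $R=Q$. The construction is a noisy version of the compression example that shows the sharpness of Fano's bound in \cite{PW2016}. It uses the standard soft covering argument \cite{Wyner1975, HV1993}.

Let $E$ be a subset of $\mathbb{Z}_k$ with uniform measure $a \in (0,1)$. Denote by $\nu_t$ the law whose density with respect to the uniform measure is $t/a$ on $E$ and $(1-t)/(1-a)$ elsewhere.

\begin{lemma}\label{lem:code}
 Let $a<r<s\leq 1$ and $\eta>0$, and let $Q$ be uniform on $\mathbb{Z}_k^n$. For all large $n$, some mixture $P$ of translates of $\nu_s^{\otimes n}$ satisfies $\bar d(P,Q) \leq s-r+\eta$ and
 \[
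  \KL{P}{Q} \geq n\big( \bd{s}{a} - \bd{r}{a} - \eta \big).
 \]
\end{lemma}
\begin{proof}
 Put $K = e^{n(\bd{r}{a} + \eta/4)}$ and $N = \lceil K e^{n\eta/4} \rceil$. Draw $U^1,\dots,U^N$ independently from $Q$, and let $P^{(t)}$ be the uniform mixture of the translates of $\nu_t^{\otimes n}$ by these points.

 Let $G$ be the density of $\nu_r^{\otimes n}$ with respect to $Q$. The density of $P^{(r)}$ at $x$ is $N^{-1}\sum_j G(x-U^j)$, an average of independent variables of mean one. Split each term according to whether $G \leq K$. The first part has variance at most $K$, and the second has mean $\nu_r^{\otimes n}(G>K)$. Therefore
 \[
  2\, \E\, \tv{P^{(r)}}{Q} \leq \sqrt{K/N} + 2\, \nu_r^{\otimes n}(G>K),
 \]
 which tends to zero by the law of large numbers. For large $n$, we may thus fix the points so that $\tv{P^{(r)}}{Q} \leq \eta$.

 Take $P = P^{(s)}$. Using the same translate for $P^{(s)}$ and $P^{(r)}$, and coupling $\nu_s$ with $\nu_r$ optimally in each coordinate, gives $\bar d(P,P^{(r)}) \leq s-r$. The bound on $\bar d(P,Q)$ follows from the triangle inequality. Finally, $H(P) \leq \log N + nH(\nu_s)$, so that
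 \[
  \KL{P}{Q} \geq n\, \bd{s}{a} - \log N,
 \]
 and $\log N \leq n(\bd{r}{a} + \eta)$ for large $n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
 The upper bound is Theorem \ref{thm:continuity} with $R=Q$. For the lower bound, it suffices to treat $0<\delta\leq p-q$, since $\Phi(0)=0$ and $\Phi$ is constant beyond $p-q$.

 Fix $0<\delta'<\delta$. For a rational $a$ close to $q$, put
 \[
  s = \min\{Ma,\ 1-m(1-a)\}, \qquad r = s-\delta'.
 \]
 As $a \to q$ we have $s \to p$, so that $a<r<s\leq 1$ once $a$ is close enough. The density of $\nu_s$ takes values in $[m,M]$. Every translate of $\nu_s^{\otimes n}$, and hence every mixture of translates, therefore satisfies \eqref{eq:linear}.

 For $\eta<\delta-\delta'$, the pairs of Lemma \ref{lem:code} belong to $\mathcal{A}_n(\delta,m,M)$. The lower limit of the inner supremum in \eqref{eq:main} is thus at least $\bd{s}{a} - \bd{s-\delta'}{a} - \eta$. Letting $\eta \to 0$, then $a \to q$, and then $\delta' \to \delta$ gives $\Phi(\delta)$.
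\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:general}]
 The function $\hat\varphi$ is concave and nonnegative on $[0,\infty)$, so it has a supergradient $\lambda \geq 0$ at $\delta$. Every pair in $\mathcal{K}$ then satisfies
 \[
  \Gamma_\lambda(P'\|Q') \leq \sup_{t \geq 0}\{\varphi(t) - \lambda t\} \leq \hat\varphi(\delta) - \lambda\delta,
 \]
 and Theorem \ref{thm:tensor} gives the upper bound.

 Conversely, for $0<\delta'<\delta$, the value $\hat\varphi(\delta')$ is approached by finite convex combinations $\sum_j \theta_j \varphi(t_j)$ with $\sum_j \theta_j t_j = \delta'$. For each $j$, choose a nearly optimal triple $(P',Q',R')$ for $\varphi(t_j)$, and form products in which it occupies a proportion of the coordinates tending to $\theta_j$. These products are admissible for large $n$, so the supremum is at least $\hat\varphi(\delta')$. We conclude by the continuity of $\hat\varphi$ on $(0,\infty)$.
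\end{proof}

\end{document}
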